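# Bias Correction for Explosive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the finite sample bias in a Gaussian first order autoregression can be removed without loss when the root $\rho$ may be explosive. Indirect inference is shown to fail. In every mildly explosive or explosive model it converges more slowly than least squares, and for a fixed explosive root it makes the residual variance in an information criterion inconsistent. The loss can nevertheless be avoided. We construct one estimator that is exactly unbiased for every real $\rho$, every error variance and every sample size $n\ge 20$. It is asymptotically equivalent to least squares in stationary, mildly stationary, mildly explosive and explosive models, and its variance is of order $n^{-2}$ near a unit root. We also find the smallest mean squared error at an explosive root that is compatible with the usual risk in stationary models. It is asymptotically $2(\rho-1/\rho)^2(\log n/\pi)^{1/2}|\rho|^{-n}$. Least squares misses this bound by a factor of order $(n/\log n)^{1/2}$. Our estimator attains its order, and an exactly unbiased refinement comes arbitrarily close to its constant.

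## 1 Introduction

The least squares (OLS) estimator of an autoregressive coefficient is biased in finite samples. Removing the bias has concerned econometricians since Hurwicz (1950), and analytic corrections, the bootstrap and indirect inference are all in use. Indirect inference is attractive because it can be applied without knowing whether the root lies inside, on or outside the unit circle.

This flexibility matters in work on asset price bubbles, such as Phillips, Wu and Yu (2011), where the position of the root is the object of interest. Tao and Yu (2017) insert the indirect inference estimator into information criteria that choose between a unit root and an explosive root. They find that it detects explosive behavior less often than OLS does, and conclude that a better estimator need not give a better selection rule.

Their finding raises two prior questions. Is indirect inference in fact the better estimator when the root is explosive? Can any method remove the bias over the whole parameter space while remaining efficient on both sides of the unit circle? We answer both questions for the Gaussian first order autoregression with unknown error variance.

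The answer to the first is no. The explosive bias of OLS comes from rare samples in which the explosion starts late, and it is of larger order than the estimation error in a typical sample. Subtracting it therefore spoils the rate of convergence. The answer to the second is yes, and this is the main result. A single estimator is exactly unbiased on the real line and has the limit distribution of OLS outside the local-to-unity region. At an explosive root its risk is of smaller order than that of OLS. A matching lower bound shows that exact unbiasedness has no first order cost at any fixed $\rho\neq\pm1$.

Section 2 sets out the models and reviews earlier work. Section 3 treats OLS and indirect inference and gives the lower bound. Section 4 presents the new estimator. Section 5 is a numerical illustration, and Section 6 concludes. Proofs are collected in the appendix. We write $\Rightarrow$ for weak convergence, $\mathcal C$ for a standard Cauchy variate, and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. The notation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that the ratio stays between two positive constants.

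## 2 Models, Estimators and A Literature Review

We observe
$$X_t=\rho X_{t-1}+u_t,\qquad u_t\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad t=1,\dots,n,\tag{2.1}$$
where $X_0=0$, $n\ge20$, and both $\rho\in\mathbb R$ and $\sigma>0$ are unknown. The map $X_t\mapsto(-1)^tX_t$ changes the sign of $\rho$ and of each estimator of $\rho$ constructed below. Asymptotic results are therefore stated for bounded sequences $\rho=\rho_n\ge0$. There are three regimes.

- **(S)** $n(1-\rho_n)\to\infty$. This covers stationary and mildly stationary models.
- **(L)** $n(\rho_n-1)$ is bounded. This covers unit root and local-to-unity models.
- **(E)** $n(\rho_n-1)\to\infty$. This covers the explosive model (EX), in which $\rho>1$ is fixed, and the mildly explosive model (ME), in which $\rho_n=1+c_n/n$ with $c_n\to\infty$ and $c_n/n\to0$.

Let $A_n=\sum_{t=1}^nX_{t-1}^2$ and $S_n=\sum_{t=1}^nX_{t-1}X_t$. The OLS estimator $\widehat\rho=S_n/A_n$ is also the maximum likelihood estimator. It satisfies
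$$\Big(\frac n{1-\rho_n^2}\Big)^{1/2}(\widehat\rho-\rho_n)\Rightarrow\mathcal N(0,1)\ \text{ in (S)},\qquad \frac{\rho_n^n}{\rho_n^2-1}(\widehat\rho-\rho_n)\Rightarrow\mathcal C\ \text{ in (E)};\tag{2.2}$$
see White (1958), Anderson (1959), Giraitis and Phillips (2006) and Phillips and Magdalinos (2007). In (L) its rate is $n$ (Chan and Wei, 1987; Phillips, 1987).

The binding function is $b_n(\rho)=E_\rho\widehat\rho$. The indirect inference estimator of Smith (1993) and Gouriéroux, Monfort and Renault (1993), and the parametric bootstrap correction, are
$$\breve\rho=b_n^{-1}(\widehat\rho),\qquad \widehat\rho_B=2\widehat\rho-b_n(\widehat\rho).$$
With $\widehat\sigma^2(\varrho)=n^{-1}\sum_t(X_t-\varrho X_{t-1})^2$, an information criterion compares
$$IC_0=\log\widehat\sigma^2(1)\quad\text{and}\quad IC_1(\varrho)=\log\widehat\sigma^2(\varrho)+p_n/n,$$
where $\varrho$ is an estimate of $\rho$ and $p_n$ is a penalty.

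Le Breton and Pham (1989) derived the exact bias of OLS and its asymptotic form for fixed $\rho$. González and Rojas (2019) gave an exponentially decreasing bound on its explosive risk. Corrections based on the binding function were studied by MacKinnon and Smith (1998) and Tanizaki (2000). Phillips (2012) obtained the limit theory of $\breve\rho$ near unity, where it reduces both bias and variance. These corrections remove the bias only approximately.

Andrews (1993) obtained exact median unbiasedness. Borisov and Konev (1977) obtained exact mean unbiasedness by sampling until an unbounded stopping time. For a fixed sample, Müller and Wang (2019) computed estimators that are nearly unbiased and nearly minimize a weighted risk. We know of no published estimator that is exactly mean unbiased in a fixed sample and efficient in both stationary and explosive models.

Several of our tools are borrowed. Estimating a natural parameter by integration by parts goes back to Hudson (1978) and Stein (1981), and the divergence form used here resembles the temperature formula of Rugh (1997). Lemma A.2 uses Malliavin's integration by parts (Nualart, 2006) and the covariance identity used by Nourdin and Peccati (2009). The lower bound is a two-point argument in the spirit of Brown and Low (1996). The link between an explosive root and its reciprocal also appears in Phillips and Magdalinos (2013).

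## 3 Limit Properties of the OLS and Indirect Inference Estimators

For $\rho>1$ define
$$\beta_n(\rho)=\Big(\frac{\pi n}2\Big)^{1/2}\frac{(\rho^2-1)^{3/2}}{\rho^{n+1}}.$$

**Theorem 3.1.** *The function $b_n$ is a strictly increasing bijection of $\mathbb R$. In (E),*
$$b_n(\rho_n)-\rho_n\sim-\beta_n(\rho_n),\qquad E(\widehat\rho-\rho_n)^2\sim\Big(\frac{\pi n(\rho_n^2-1)}8\Big)^{1/2}\frac{(\rho_n-1/\rho_n)^2}{\rho_n^{n}}.$$

**Remark 3.2.** For fixed $\rho$, the bias formula is that of Le Breton and Pham (1989). Inverting $b_n$ and covering the ME model require its validity along all sequences in (E).

**Theorem 3.3.**

1. *In (E), $(\breve\rho-\rho_n)/\beta_n(\rho_n)\to1$ in probability. Equivalently,*
$$\frac{\rho_n^n}{\rho_n^2-1}(\breve\rho-\rho_n)=\Big(\frac{\pi n(1-\rho_n^{-2})}2\Big)^{1/2}(1+o_p(1)).\tag{3.1}$$
*The same holds for $\widehat\rho_B$.*
2. *In the ME model, $(n/c_n)\{IC_1(\breve\rho)-IC_1(\widehat\rho)\}\Rightarrow\pi\chi^2(1)$.*
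3. *In the EX model,*
$$\widehat\sigma^2(\breve\rho)\Rightarrow\sigma^2\Big\{1+\frac\pi2(1-\rho^{-2})\chi^2(1)\Big\},\qquad \liminf_{n\to\infty}n^{-1/2}\rho^nE(\breve\rho-\rho)^2>0.$$

**Remark 3.4.** Indirect inference is slower than OLS by a factor of order $c_n^{1/2}$ in the ME model and $n^{1/2}$ in the EX model. It overestimates the root with probability tending to one. An interval of the width implied by (2.2), centered at $\breve\rho$, has limiting coverage zero.

**Remark 3.5.** Tao and Yu (2017), citing Phillips (2012), use $b_n(\rho)=\rho+O(\rho^{-n})$, which omits a factor $n^{1/2}$. In their appendix the change of estimator moves $nIC_1$ by a bounded amount. Theorem 3.3 shows that it adds a random penalty of order $c_n$ or $n$. Their consistency conclusions for AIC, BIC and HQIC survive, because $\beta_n(\rho_n)=o(\rho_n-1)$.

The next theorem gives the benchmark for explosive risk. Put
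$$R_n(\rho)=2\Big(\rho-\frac1\rho\Big)^2\Big(\frac{\log n}\pi\Big)^{1/2}\rho^{-n}.$$

**Theorem 3.6.** *Fix $\rho>1$ and $\sigma>0$. Let $\delta_n$ be any sequence of estimators, biased or not, whose mean squared error at the stationary point $(1/\rho,\sigma/\rho)$ is $O(1/n)$. Then*
$$\liminf_{n\to\infty}\frac{E_{\rho,\sigma}(\delta_n-\rho)^2}{R_n(\rho)}\ge1.$$

**Remark 3.7.** Some restriction at another parameter value is needed to exclude constant estimators. Under this one, the Cramér–Rao order $\rho^{-2n}$ is unattainable. The risk of OLS exceeds $R_n(\rho)$ by a factor of order $(n/\log n)^{1/2}$, and that of indirect inference by a factor of at least this order.

## 4 Limit Properties of an Exactly Unbiased Estimator

Consider a block of times $[a,b]$. Its interior is $x=(X_{a+1},\dots,X_{b-1})$, of dimension $k=b-a-1$. Define
$$A=|x|^2,\qquad S=\sum_{t=a+1}^bX_{t-1}X_t,\qquad h=\frac1k\sum_{t=a+1}^{b-1}(X_t^2-X_{t-1}X_{t+1}).$$
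Write $E_*$ for expectation given all observations outside the interior. The conditional density of $x$ is proportional to
$$\exp(-\eta_1A/2+\eta_2S),\qquad \eta_1=\frac{1+\rho^2}{\sigma^2},\quad\eta_2=\frac\rho{\sigma^2}.\tag{4.1}$$

Let $(V_1,V_2)$ be the basis dual to $(-\nabla A/2,\nabla S)$ in the plane spanned by these two gradients. For example, $V_2=\mathbf w/|\mathbf w|^2$, where $\mathbf w$ is the residual vector from regressing $X_{t-1}+X_{t+1}$ on $X_t$. Define
$$D_iP=-\operatorname{div}(PV_i),$$
with all derivatives taken in $x$. These operators involve no unknown parameter.

**Proposition 4.1.** *Let $k\ge12$, $\rho\in\mathbb R$ and $\sigma>0$.*

1. *If $P$ is a polynomial of degree at most two, then $E_*D_iP=\eta_iE_*P$ and $E_*D_2^2P=\eta_2^2E_*P$.*
2. *Let $\varphi\in C_c^\infty(\mathbb R)$, possibly depending on $\mathcal F_a$, and let $\Phi(y)=y\varphi(y)$. Then*
$$\rho E[\Phi'(X_b)\mid\mathcal F_a]=E[\eta_2\varphi(X_b)h+\varphi'(X_b)X_{b-1}\mid\mathcal F_a].\tag{4.2}$$

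Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$m=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad \widehat v=\frac1m\sum_{t=1}^mX_t^2,\qquad K=(2\widehat v\log n)^{1/2},$$
$$\varphi(y)=\chi(y/K),\qquad\Phi(y)=y\varphi(y),\qquad\psi(y)=\frac{1-\Phi'(y)}y.$$
The function $\psi$ vanishes on $[-K,K]$. With $D_2h$ computed on the block $[m,n-1]$, define
$$\delta=\varphi(X_{n-1})D_2h+\varphi'(X_{n-1})X_{n-2}+\psi(X_{n-1})X_n,\tag{4.3}$$
$$\widetilde\rho=E[\delta\mid\mathcal G],\qquad\mathcal G=\sigma(\mathcal F_m,X_n,A_n,S_n).\tag{4.4}$$
Since $\mathcal G$ is sufficient for $(\rho,\sigma)$, $\widetilde\rho$ is a statistic.

**Theorem 4.2.**

1. *For every $n\ge20$, $\rho\in\mathbb R$ and $\sigma>0$, $\widetilde\rho$ has finite variance and*
$$E_{\rho,\sigma}\widetilde\rho=\rho.$$
2. *In (S), $\{n/(1-\rho_n^2)\}^{1/2}(\widetilde\rho-\widehat\rho)=o_p(1)$. For fixed $\rho<1$, $n\operatorname{Var}(\widetilde\rho)\to1-\rho^2$.*
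3. *In (L), $\operatorname{Var}(\widetilde\rho)=O(n^{-2})$.*
4. *In (E), $\rho_n^n(\rho_n^2-1)^{-1}(\widetilde\rho-\widehat\rho)=o_p(1)$.*
5. *For fixed $\rho>1$, $\operatorname{Var}(\widetilde\rho)=O(R_n(\rho))$.*

**Remark 4.3.** Both limits in (2.2) hold for $\widetilde\rho$, however slowly $n|\rho_n-1|$ diverges. Part (2) attains the Cramér–Rao bound asymptotically, and part (3) attains its order. By part (5), the ratio of the risk of $\widetilde\rho$ to that of maximum likelihood tends to zero at every explosive root.

**Remark 4.4.** The construction starts from $\rho=\eta_2\sigma^2$. The statistic $h$ has mean $\sigma^2$, and $D_2$ multiplies a mean by $\eta_2$. So $D_2h$ is unbiased, but it is useful only while the series remains small. Formula (4.3) switches to $X_n/X_{n-1}$ when the series is large. A switch based on the data normally creates bias, and identity (4.2) cancels that bias exactly. The conditioning in (4.4) then supplies efficiency.

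**Remark 4.5.** We have $\widehat\sigma^2(\varrho)=\widehat\sigma^2(\widehat\rho)+(\varrho-\widehat\rho)^2A_n/n$. Hence $n\{IC_1(\widetilde\rho)-IC_1(\widehat\rho)\}$ is $o_p(1)$ in (S) and (E), and $O_p(1)$ in (L). The diverging penalty of Theorem 3.3 is absent.

The constant in Theorem 3.6 is sharp, even among unbiased estimators.

**Theorem 4.6.** *For every $\epsilon>0$ there is an estimator $\widetilde\rho_\epsilon$ that satisfies Theorem 4.2 and, simultaneously for all $\rho>1$ and $\sigma>0$,*
$$\limsup_{n\to\infty}\frac{\operatorname{Var}(\widetilde\rho_\epsilon)}{R_n(\rho)}\le1+\epsilon.$$

## 5 A Numerical Illustration

Table 1 evaluates the leading term in (3.1) for three of the designs in Tao and Yu (2017). The entries measure the upward displacement of indirect inference on a scale where the limiting quartiles of OLS are $\pm1$. They are values of the asymptotic formula rather than simulation results, and are only a rough guide when $n(\rho_n-1)$ is small.

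**Table 1.** Leading term of the standardized error of indirect inference

| $n$ | 100 | 200 | 500 | 1000 |
|---|---|---|---|---|
| $c_n=n^{0.3}$ | 3.4 | 3.9 | 4.5 | 5.0 |
| $\rho=1.01$ | 1.8 | 2.5 | 3.9 | 5.6 |
| $\rho=1.05$ | 3.8 | 5.4 | 8.5 | 12.1 |

## 6 Conclusion

In explosive autoregressions, indirect inference and the bootstrap correct for rare samples by displacing the estimate in typical ones, and so lose the rate of OLS. Unbiasedness does not require this loss. One estimator is exactly unbiased for all roots, efficient on both sides of the unit circle, and of optimal risk order at explosive roots.

The results rely on Gaussian errors and concern the first order model without an intercept. We have not found the best variance constant in the local-to-unity region. The statistic (4.3) is explicit, while (4.4) requires integration against a known conditional law.

## Appendix

### A. Preliminary Lemmas

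Except in Section E, we take $\rho\ge0$ and put $r=\min(\rho,1/\rho)$. By rescaling we take $\sigma=\max(1,\rho)$. Then $\eta_1=1+r^2$ and $\eta_2=r$, so the law of a block given its endpoints depends only on $r$. For $r<1$ write $\omega^2=1/(1-r^2)$.

Relabel a block as $[0,N]$, with endpoints $x_0,y$ and $k=N-1$. Define
$$\kappa=\max(1-r,1/N),\qquad\Delta=\frac{|x_0|+|y|}{\sqrt N},\qquad\zeta=\sqrt\kappa\,(|x_0|+|y|)\ge\Delta.$$
The norms $\|\cdot\|$ and $\|\cdot\|_*$ are the unconditional and conditional $L^2$ norms. In Sections A and F, the positive constants $c,C$ do not depend on $N$, $r\in[0,1]$ or the endpoints.

Let $J$ be the $k\times k$ matrix with ones next to the diagonal and zeros elsewhere. Put $\Omega=(1+r^2)I-rJ$ and $e=(x_0,0,\dots,0,y)'$. Conditionally, $x=\mu+z$, where $\mu=r\Omega^{-1}e$ and $z\sim\mathcal N(0,\Omega^{-1})$. With $v_t=\sum_{i=0}^{t-1}r^{2i}$, Gaussian conditioning gives $\det\Omega=v_N$ and
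$$\mu_t=\frac{r^tv_{N-t}x_0+r^{N-t}v_ty}{v_N},\qquad\operatorname{Cov}_*(z_s,z_t)=\frac{r^{t-s}v_sv_{N-t}}{v_N}\quad(s\le t).\tag{A.1}$$
In particular $|\mu_t|\le|x_0|+|y|$ and $\operatorname{Var}_*z_k\le1$. Using also $v_N\ge Nr^{N-1}$,
$$\mu_t-r\mu_{t-1}=\frac{r^{N-t}(y-r^Nx_0)}{v_N},\qquad|\mu_k-ry|\le\frac\Delta{\sqrt N}.\tag{A.2}$$

Let $\theta_j=\pi j/N$ and $\gamma_j=\cos\theta_j$ for $1\le j\le k$. The vectors $(\sqrt{2/N}\sin t\theta_j)_t$ diagonalize $\Omega^{-1}$, with eigenvalues $d_j=(1+r^2-2r\gamma_j)^{-1}$. In this basis $e$ has coordinates
$$e_j=\sqrt{2/N}\sin\theta_j\,\{x_0+(-1)^{j+1}y\}.$$
The coordinates of $x$ are $\sqrt{d_j}\varepsilon_j+rd_je_j$, where $\varepsilon\sim\mathcal N(0,I_k)$. From
$$d_j^{-1}=(r-\gamma_j)^2+\sin^2\theta_j=(1-r)^2+4r\sin^2(\theta_j/2)\asymp\kappa^2+\theta_j^2\tag{A.3}$$
we obtain
$$\sum d_j\asymp N/\kappa,\qquad\sum d_j^2\asymp N/\kappa^3,\qquad\sqrt{d_j}|e_j|\le\sqrt2\,\Delta.$$
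The coefficients of $z_1,z_{k-1},z_k$ in $\varepsilon$ are bounded by $C/\sqrt N$.

Since $S=x'Jx/2+e'x$,
$$S-E_*S=\sum\lambda_j(\varepsilon_j^2-1)+\sum g_j\varepsilon_j,\tag{A.4}$$
where $\lambda_j=\gamma_jd_j$ and $g_j=(1+r^2)d_j^{3/2}e_j$. Thus $|g_j|\le C\Delta d_j$. Also
$$q=|\varepsilon|^2=(1+r^2)A-2rS+\text{const},$$
so $(q,S)$ and $(A,S)$ carry the same information given the endpoints. Let $s^2=\operatorname{Var}_*S$ and
$$T_1=(q-k)/\sqrt k,\qquad T_2=(S-E_*S)/s.$$
Let $\Gamma$ be the Gram matrix of their gradients in $\varepsilon$.

We use the following standard consequence of the Hermite expansion and Gaussian hypercontractivity. If $P$ is a polynomial of bounded degree, the $L^p$ norms of $P$, $|\nabla P|$ and $\varepsilon\cdot\nabla P-\operatorname{div}\nabla P$ are bounded by a multiple of the $L^2$ norm of $P$. The multiple depends only on $p<\infty$ and the degree.

**Lemma A.1.** *For each $p$ and all $N\ge N_0(p)$,*
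$$s^2\ge cN/\kappa^3,\qquad E_*(E_*A/A)^p\le C_p,\qquad E_*(\det\Gamma)^{-p}\le C_p.$$

*Proof.* We first prove a small ball bound. Let $Z_j=a_j\varepsilon_j+b_j$, normalized so that $E|Z|^2=1$, and let $\tau=\sum a_j^2$. Suppose that deleting any $\ell$ terms from this sum leaves at least $c\tau$. The $\ell$th elementary symmetric polynomial in the $a_j^2$ is then at least $(c\tau)^\ell/\ell!$. Hence
$$P(|Z|\le t)\le CEe^{-|Z|^2/t^2}\le C\prod_j(1+2a_j^2/t^2)^{-1/2}\le C(t^2/\tau)^{\ell/2}.$$
If $\tau<1/2$ and $t\le1/4$, projection on the mean vector also bounds this probability by $e^{-1/(10\tau)}$. Taking the geometric mean in that case, we get for all $\tau$
$$P(|Z|\le t)\le Ct^{\ell/2}.\tag{A.5}$$
By (A.3), the deletion condition holds for $a_j^2\propto d_j$, for any fixed $\ell$ and large $N$. This proves the assertion about $A$.

Next, for $|I|\le\ell$, large $N$ and all real $\alpha,\beta$, we claim
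$$\sum_{j\notin I}(\alpha+\beta\lambda_j)^2\ge c_\ell(\alpha^2N+\beta^2N/\kappa^3).\tag{A.6}$$
For $j\le2\ell+\lceil\kappa N/4\rceil$ we have $\lambda_j\ge c_\ell\kappa^{-2}$, while $\lambda_j\le0$ for $j\ge N/2$. Outside $I$, form at least $\kappa N/4$ disjoint pairs with one index from each range. Each pair contributes at least $c_\ell\beta^2\kappa^{-4}$. This gives the term in $\beta^2$. The term in $\alpha^2$ then follows from $\alpha^2\le2(\alpha+\beta\lambda_j)^2+2\beta^2\lambda_j^2$.

Taking $\alpha=0$ gives the bound on $s$. Moreover, (A.6) shows that $\alpha\nabla T_1+\beta\nabla T_2$ satisfies the deletion condition and has second moment bounded below, uniformly over $\alpha^2+\beta^2=1$. Apply (A.5) on a net of the unit circle with mesh $t^2$. The event $\max_i|\nabla T_i|>1/t$ has probability $O(t^\ell)$. So the smallest singular value of $(\nabla T_1,\nabla T_2)$ is at most $t$ with probability $O(t^{\ell/2-2})$. Since $\ell$ is arbitrary, the lemma follows. ∎

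For a quadratic polynomial $W=\text{const}+w'\varepsilon+\varepsilon'H\varepsilon/2$ with $H$ symmetric, put
$$[W]=\|H\|_{\rm op}+\max_j|w_j|.$$

**Lemma A.2.** *Let $N$ be large and $f=f(q,S)$, with $f\in C_c^\infty(\mathbb R^2)$. For polynomials $P,W$ of degree at most two and $i+j\le2$,*
$$|E_*[P\,\partial_q^i\partial_S^jf]|\le CN^{-i/2}s^{-j}\|P\|_*\|f\|_*,\tag{A.7}$$
$$\operatorname{Cov}_*(W,f)=\operatorname{Cov}_*(W,q)E_*f_q+\operatorname{Cov}_*(W,S)E_*f_S+O([W]\|f\|_*).\tag{A.8}$$
*If $W$ is affine, then*
$$\|E_*[W\mid A,S]-E_*W\|_*\le C\{[W]+|\operatorname{Cov}_*(W,S)|/s\}.\tag{A.9}$$

*Proof.* Write $\Gamma^{-1}=(\Gamma^{ij})$. Gaussian integration by parts gives $E_*[P\,\partial f/\partial T_i]=E_*[fH_i(P)]$, where
$$H_i(P)=\sum_j\{P\Gamma^{ij}(\varepsilon\cdot\nabla T_j-\operatorname{div}\nabla T_j)-\nabla(P\Gamma^{ij})\cdot\nabla T_j\}.$$
A cutoff near $\det\Gamma=0$ justifies this, by Lemma A.1. Both $H_i(P)$ and $H_j(H_i(P))$ are polynomials of bounded degree divided by fixed powers of $\det\Gamma$. Their numerators have $L^p$ norms at most $C_p\|P\|_*$. Hölder's inequality and Lemma A.1 give (A.7).

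With $Y=w+H\varepsilon/2$, integration by parts also gives
$$\operatorname{Cov}_*(W,f)=E_*[(Y\cdot\nabla q)f_q+(Y\cdot\nabla S)f_S].$$
The two coefficients have means $\operatorname{Cov}_*(W,q)$ and $\operatorname{Cov}_*(W,S)$. Since $q$ and $S$ have diagonal Hessians, the standard deviations of the coefficients are at most $C\sqrt N[W]$ and $Cs[W]$. Applying (A.7) to the centered coefficients proves (A.8).

An affine $W$ is uncorrelated with $q$. So (A.9) follows from (A.7), (A.8) and the density of test functions in $L^2$. ∎

### B. Proof of Theorem 3.1

Let $G_n=\sum X_{t-1}u_t$. Then $\widehat\rho-\rho=G_n/A_n$, and the score for $\rho$ is $G_n/\sigma^2$. Hence
$$b_n'(\rho)=E[G_n^2/A_n]/\sigma^2>0.$$
Also $|\widehat\rho-\rho|^2\le\sum u_t^2/A_n$, and the density of $(X_1,\dots,X_{n-1})/\sigma$ is bounded uniformly in $\rho$. Thus $b_n(\rho)-\rho$ is bounded for each $n$, and $b_n$ is onto.

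In (E), use the block $[0,n]$, so that $A=A_n$ and $\kappa=1-r$. The endpoint $y=X_n$ is $\mathcal N(0,\nu)$, where $\nu=\sigma^2(\rho^{2n}-1)/(\rho^2-1)$ and $\nu/n\to\infty$. The conditional mean of the score is the score of $y$. Differentiating with $\sigma$ fixed, and then setting $\sigma=\rho$, gives
$$E_*G_n=-n\rho(1+o(1))(1-y^2/\nu).$$
By (A.1), uniformly in $y$,
$$\bar A=E_*A=(1+o(1))\frac{r^2y^2+n}{1-r^2}.$$
We have $\operatorname{Var}_*A\le4\bar A\max d_j\le C\bar A/\kappa^2$. The identity
$$G_n=(r-\rho)A/2-\rho q/2+\text{const}$$
then gives $\operatorname{Var}_*G_n\le C\bar A$.

By Lemma A.1, the conditional $L^4$ norm of $\bar A/A-1$ is at most $C/(\kappa\sqrt{\bar A})=o(1)$. In particular,
$$|\operatorname{Cov}_*(G_n,1/A)|\le C/(\kappa\bar A)=o(n/\bar A).$$
Consequently
$$E_*(\widehat\rho-\rho)=-\frac{n\rho}{\bar A}\{1+o(1)+O(y^2/\nu)\},$$
$$\Big\|\widehat\rho-\rho+\frac{n\rho}{\bar A}\Big\|_*\le\frac n{\bar A}\{o(1)+Cy^2/\nu\}+\frac C{\sqrt{\bar A}}.\tag{B.1}$$
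Integration against the density of $y$ gives
$$E\bar A^{-1}\sim\frac{1-r^2}{\sqrt{2\pi\nu}}\frac\pi{r\sqrt n},\qquad E\bar A^{-2}\sim\frac{(1-r^2)^2}{\sqrt{2\pi\nu}}\frac\pi{2rn^{3/2}}.$$
The terms in $y^2/\nu$ are negligible because $y^2/\bar A\le C\kappa$ and $n/\nu\to0$. Also $E\bar A^{-1}=o(n^2E\bar A^{-2})$, because $n\kappa\to\infty$. Substituting $\nu\sim\rho^{2n+2}/(\rho^2-1)$ proves both formulas. ∎

### C. Proof of Theorem 3.3

Write $y=X_n$. Then $X_t=r^{n-t}y-\xi_t$, where $\xi_t=\sum_{j=1}^{n-t}r^ju_{t+j}$. First and second moments give $\sum\xi_t^2=O_p(n/\kappa)$ and $\sum\xi_{t-1}u_t=O_p(n)$. Put
$$U=(1-r^2)\sum_{t=1}^nr^{n-t}u_t.$$
The variable $|y|$ has exact stochastic order $\rho^n/\sqrt\kappa$, and $n\kappa\rho^{-n}\to0$. Therefore
$$A_n=\frac{y^2}{\rho^2-1}(1+o_p(1)),\qquad\widehat\rho-\rho=\frac{U+o_p(\sqrt\kappa)}{ry}.\tag{C.1}$$

Both $n\beta_n(\rho)$ and $n(\widehat\rho-\rho)$ tend to zero, the latter in probability. Theorem 3.1 at $\rho\pm\epsilon/n$ and the monotonicity of $b_n$ now give $n(\breve\rho-\rho)=o_p(1)$. Since that theorem holds along every sequence in (E), it holds uniformly on $[\rho-1/n,\rho+1/n]$. Hence
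$$\breve\rho-\widehat\rho=\breve\rho-b_n(\breve\rho)=\beta_n(\rho)(1+o_p(1)).$$
The same holds for $\widehat\rho_B-\widehat\rho=\widehat\rho-b_n(\widehat\rho)$. As $\widehat\rho-\rho=o_p(\beta_n(\rho))$, part (1) follows.

By (C.1),
$$\frac{(\breve\rho-\widehat\rho)^2A_n}{n\sigma^2(1-\rho^{-2})}\Rightarrow\frac\pi2\chi^2(1),\qquad\widehat\sigma^2(\widehat\rho)/\sigma^2\overset p\to1.$$
The identity in Remark 4.5 gives the distributional limits in (2) and (3).

Finally, fix $\rho>1$ and put $\rho'=\rho-(\rho-r)/4>1$. Uniformly over $|y|\le\sqrt n$, (B.1) gives
$$\widehat\rho\le\rho-(\rho-r)/2+o_p(1)$$
in conditional probability. Since $b_n(\rho')\to\rho'$, we have $\breve\rho<\rho'$ with conditional probability tending to one. The event $|y|\le\sqrt n$ has probability of order $\sqrt n\rho^{-n}$, which proves the risk bound. ∎

### D. Proof of Theorem 3.6

The points $(\rho,\sigma)=(\rho,\rho)$ and $(r,1)$ give the same conditional law given $X_n=y$. Fix $\theta\in(0,1)$ and let $I=\{y:|y|\le\theta\omega\sqrt{2\log n}\}$. At the stationary point, the density of $X_n$ on $I$ is at least $cn^{-\theta^2}$. Hence
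$$\int_IE[(\delta_n-r)^2\mid X_n=y]\,dy=O(n^{\theta^2-1})=o(1).$$
By the triangle inequality in $L^2$,
$$\int_IE[(\delta_n-\rho)^2\mid X_n=y]\,dy\ge(1-o(1))(\rho-r)^2|I|.$$
At the explosive point, the density on $I$ is $(1+o(1))\rho^{-n}/(\omega\sqrt{2\pi})$. The risk is therefore at least $(\theta-o(1))R_n(\rho)$. Let $\theta\uparrow1$. ∎

### E. Proof of Proposition 4.1 and Theorem 4.2(1)

Here $\rho$ and $\sigma$ are arbitrary, and constants may depend on $n,\rho,\sigma$.

Let $\varsigma$ be the smallest singular value of the $k\times2$ matrix $(-x,Jx+e)$. The fields $V_i$ are the rows of its pseudoinverse. Since the matrix is affine in $x$, their derivatives of order $j$ are bounded by $C\varsigma^{-1-j}$.

The eigenvalues of $J$ are distinct. So for $\alpha^2+\beta^2=1$, all but at most one of the eigenvalues of $\alpha I+\beta J$ are bounded away from zero. Hence
$$P_*\{|\alpha x+\beta(Jx+e)|\le t\}\le Ct^{k-1}.$$
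Put $\Lambda=1+|x_0|+|y|$. The norm of $(-x,Jx+e)$ exceeds $\Lambda t^{-1/2}$ with probability $O(t^k)$. A net with mesh $t^{3/2}/\Lambda$ therefore gives $P_*(\varsigma\le t)\le C\Lambda t^{k-5/2}$ for $t\le1$. For $k\ge12$ this yields $E_*\varsigma^{-9}\le C\Lambda$.

Both $|D_iP|$ and $|D_2^2P|$ are bounded by a polynomial times $1+\varsigma^{-4}$. Their conditional second moments are thus bounded by a polynomial in the endpoints.

By (4.1), the derivative of the log density along $V_i$ is $\eta_i$. Integrate by parts with a Lipschitz cutoff that vanishes for $\varsigma\le t$ and equals one for $\varsigma\ge2t$. The cutoff error tends to zero as $t\downarrow0$, by the moment bound. For $f=f(A,S)$ constant or in $C_c^\infty$, we obtain
$$E_*[fD_iP]=E_*[P(\eta_i+\partial_i)f],\qquad E_*[fD_2^2P]=E_*[P(\eta_2+\partial_2)^2f],\tag{E.1}$$
where $\partial_i=V_i\cdot\nabla$. Taking $f=1$ proves part (1) of the proposition.

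For part (2), condition on $\mathcal F_a$ throughout and evaluate $\varphi,\varphi'$ at $X_b$. For $a<t<b$,
$$X_t^2-X_{t-1}X_{t+1}=X_tu_t-X_{t-1}u_{t+1}.$$
Put $B_t=\rho X_t-X_{t-1}$. Gaussian integration by parts in $u_t$ and $u_{t+1}$ gives
$$\eta_2E[\varphi\,(X_t^2-X_{t-1}X_{t+1})]=\rho E\varphi+\rho^{b-t}E[B_t\varphi'].$$
The variable $B_{t+1}-\rho B_t=\rho u_{t+1}-u_t$ has mean zero. It is uncorrelated with $X_b$, and hence independent of $X_b$. Thus
$$\rho^{b-t}E[B_t\varphi']=E[B_b\varphi']=E[(\rho X_b-X_{b-1})\varphi'].$$
Averaging over $t$ proves (4.2).

For $n\ge20$ we have $m\ge6$ and $n-m-2\ge12$. The vector $(X_1,\dots,X_m)$ has a bounded density, so $EK^{-5}<\infty$. Also
$$|\varphi|\le1,\qquad|\varphi'|+|\psi|\le C/K,\qquad|\varphi''|+|\psi'|\le C/K^2,\tag{E.2}$$
with $C$ depending only on $\chi$. Hence $E\delta^2<\infty$. The proposition and $E[X_n\mid\mathcal F_{n-1}]=\rho X_{n-1}$ give
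$$E[\delta\mid\mathcal F_m]=\rho E[\Phi'(X_{n-1})+X_{n-1}\psi(X_{n-1})\mid\mathcal F_m]=\rho.$$
Conditioning on $\mathcal G$ preserves the mean and square integrability. ∎

### F. An Expansion on a Block

On a block, put
$$M=E_*[D_2h\mid A,S],\qquad L=\frac{1-r^2}k\sum_{t=1}^NX_{t-1}(X_t-rX_{t-1}).$$

**Lemma F.1.** *For large $N$ and every polynomial $P$ of degree at most two,*
$$\|E_*[D_iP-\eta_iP\mid A,S]\|_*+\|E_*[D_2^2P-r^2P\mid A,S]\|_*\le C\|P\|_*/\sqrt N.\tag{F.1}$$
*Moreover,*
$$\|h-1\|_*+\|M-r\|_*\le C(1+\Delta)^2/\sqrt N,\tag{F.2}$$
$$\|M-r-L\|_*\le C(1+\zeta)^2/N,\qquad\|L\|_*\le C(1+\zeta)^2\sqrt{\kappa/N}.\tag{F.3}$$

*Proof.* In the coordinates $(q,S)$, we have $\partial_1f=-2(1+r^2)f_q$ and $\partial_2f=f_S-2rf_q$. Thus (F.1) follows from (E.1), (A.7) and $s\ge c\sqrt N$.

*Step 1: the statistic $h$.* Write $h(z)$ and $h(\mu)$ for its values on the paths $z$ and $\mu$, with $z_0=z_N=0$. Substitution of (A.1) gives
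$$E_*h(z)=\frac{v_{N-1}}{v_N},\qquad h(\mu)=\frac{r^{2N-2}(x_0^2+y^2)-r^{N-2}(1+r^{2N})x_0y}{v_N^2}.$$
Keeping the terms with $i\le(N-2)/4$ in $v_N$ shows that $v_N^2\ge cN^2r^{N-2}$. Hence
$$E_*h=1+O((1+\Delta)^2/N),\qquad\operatorname{Cov}_*(h,q)=2E_*h(z)=2+O(1/N).$$
Next, with $x_1,x_k$ the first and last interior observations,
$$kh=2|x|^2-\tfrac12|Jx+e|^2+\tfrac12(x_0^2+y^2-x_1^2-x_k^2).$$
Its quadratic part in $\varepsilon$ is
$$2\sum d_j\sin^2\theta_j\,\varepsilon_j^2-(z_1^2+z_k^2)/2.$$
Its linear part is
$$2\sum\{2r-(1+r^2)\gamma_j\}d_j^{3/2}e_j\varepsilon_j-\mu_1z_1-\mu_kz_k.$$
Since $|2r-(1+r^2)\gamma_j|\le1/d_j$, the linear coefficients of $h$ are $O(\Delta/N)$. Also $[h]\le C(1+\Delta)/N$, so its standard deviation is at most $C(1+\Delta)/\sqrt N$. Together with (F.1), this proves (F.2).

By (E.1), $E_*[Mf]=rE_*[hf]+E_*[h(f_S-2rf_q)]$. Apply (A.8) to the first term, and apply (A.7) to $h-1$ in the second. The leading multiples of $E_*f_q$ cancel, leaving
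$$E_*[(M-r)f]=\{1+r\operatorname{Cov}_*(h,S)\}E_*f_S+O((1+\Delta)^2\|f\|_*/N).\tag{F.4}$$

*Step 2: the variable $L$.* The sum defining $L$ equals $S-r(A+x_0^2)$. Its quadratic coefficients are $(\gamma_j-r)d_j$, and its linear coefficients are $(1-r^2)d_j^{3/2}e_j$. These are bounded by $\sqrt{d_j}$ and $C\Delta\sqrt{d_j}$. Hence the linear coefficients of $L$ are $O(\Delta/N)$, and
$$[L]\le C(1+\Delta)/N,\qquad\operatorname{Var}_*L\le C(1+\Delta)^2\kappa/N.$$
Furthermore,
$$\sum(\gamma_j-r)d_j=-\tfrac12\partial_r\log v_N=O(1/\kappa).$$
By (A.2), the sum defining $L$, evaluated on the path $\mu$, is $O(x_0^2+y^2)$. Thus $E_*L=O((1+\zeta)^2/N)$ and $\operatorname{Cov}_*(L,q)=O(1/N)$. This proves the second bound in (F.3). By (A.8),
$$E_*[Lf]=\operatorname{Cov}_*(L,S)E_*f_S+O((1+\zeta)^2\|f\|_*/N).\tag{F.5}$$

*Step 3: comparison.* By (A.7), $|E_*f_S|\le C\kappa^2\|f\|_*$. It remains to prove
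$$1+r\operatorname{Cov}_*(h,S)-\operatorname{Cov}_*(L,S)=O\Big(\frac{(1+\zeta)^2}{N\kappa^2}\Big).\tag{F.6}$$
The linear parts contribute at most
$$C(\Delta/N)\sum|g_j|\le C\Delta^2/\kappa=C\zeta^2/(N\kappa^2).$$
The terms $z_1^2,z_k^2$ contribute $O(1/(N\kappa))$. The rest is $k^{-1}\sum\Theta(\theta_j)$, where, with $\gamma=\cos\theta$ and $d=(1+r^2-2r\gamma)^{-1}$,
$$\Theta(\theta)=1+4r\gamma d^2\sin^2\theta-2(1-r^2)(\gamma-r)\gamma d^2.$$
By the identities in (A.3), $|\Theta|\le Cd$. If $1-r<1/N$, then $\sum|\Theta(\theta_j)|\le CN^2=C\kappa^{-2}$, as required.

Otherwise, use $\pi^{-1}\int_0^\pi\cos(j\theta)\,d\;\mathrm d\theta=r^j/(1-r^2)$. Since $\partial_\theta d=-2rd^2\sin\theta$ and $\partial_rd=2(\gamma-r)d^2$,
$$\frac1\pi\int_0^\pi\Theta(\theta)\,\mathrm d\theta=1+\frac{2r^2}{1-r^2}-\frac{1+r^2}{1-r^2}=0.$$
The function $\Theta$ is rational of bounded degree in $\cos\theta$. Its total variation is therefore at most $C\sup|\Theta|\le C\kappa^{-2}$. Comparing the sum with the integral gives $\sum\Theta(\theta_j)=O(\kappa^{-2})$, and (F.6) follows.

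Finally, $M-r-L$ is a function of $(q,S)$ given the endpoints. So (F.4)–(F.6) prove the first bound in (F.3). ∎

### G. Proof of Theorem 4.2(2)–(5)

Let $M$ and $L$ refer to the block $[m,n-1]$. Let $\delta'$ be (4.3) with $D_2h$ replaced by $M$. The conditioning that defines $M$ includes $\mathcal G$, so $\widetilde\rho=E[\delta'\mid\mathcal G]$. Since $\varphi+y\varphi'+y\psi=1$,
$$\delta'-\rho=\varphi(X_{n-1})(M-\rho)+Y,\qquad Y=\varphi'(X_{n-1})W_1+\psi(X_{n-1})W_2,\tag{G.1}$$
where $W_1=X_{n-2}-\rho X_{n-1}$ and $W_2=u_n$. Lemma A.1 on the block $[0,m]$ gives, for each $p$ and large $n$,
$$E[\widehat v^{-p}\mid X_m,\dots,X_n]\le C_p\max(1-r,1/m)^p.\tag{G.2}$$

**Part (2).** Here $\rho=r$ and $\kappa=1-r$. The variable $\ell_n=(1-r^2)G_n/n$ is $\mathcal G$-measurable, and $E\ell_n^2\sim(1-r^2)/n$. Also $\widehat\rho-\rho=\ell_n(1+o_p(1))$, because $EA_n\sim n/(1-r^2)$ and $\operatorname{Var}A_n\le2\kappa^{-2}EA_n$.

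The $m+1$ terms of $G_n$ omitted from $L$ have total variance $O(m/\kappa)$. All moments of $\zeta$ are bounded. So (F.3) gives $\|M-\rho-\ell_n\|=o(\sqrt{\kappa/n})$.

By (G.2) and $m\log n\sim n$, we have $\kappa K^2\to\infty$ in probability. Thus $P(|X_{n-1}|>K)\to0$, and
$$\|\varphi(X_{n-1})(M-\rho)-\ell_n\|=o(\sqrt{\kappa/n}).$$
To bound $Y$, pass to a subsequence on which either $\sup r<1$ or $r\to1$.

In the first case, $\widehat v-\omega^2$ is $O(m^{-1/2})$ in every $L^p$. Outside an event of probability smaller than any power of $1/n$, we therefore have $|\widehat v/\omega^2-1|\le1/\log n$. The Gaussian tail bound yields
$$P(|X_t|>K)=O\big(n^{-1}(\log n)^{-1/2}\big),\qquad t=n-1,n.\tag{G.3}$$
By (A.2), $E[W_1^2+W_2^2\mid X_{n-1}]\le C(1+X_{n-1}^2/n^2)$. The variable $Y$ vanishes when $|X_{n-1}|\le K$. Using (E.2), and Hölder's inequality on the exceptional event, we get $EY^2=o(1/n)$. Hence $\|\widetilde\rho-\rho-\ell_n\|=o(n^{-1/2})$, which proves both claims in this case.

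In the second case, $\widehat v\to\infty$ in probability and $|X_m|+|X_n|=o_p(K)$. Condition on the endpoints of $[m,n]$ and on $\mathcal F_m$. With probability tending to one,
$$P_*(|X_{n-1}|>K)\le2e^{-K^2/8}\le n^{-10},\qquad\|W_i\|_*\le CK.$$
Then $E_*|Y|\le Cn^{-5}$, so $E[Y\mid\mathcal G]$ is negligible.

**Part (3).** Now $\kappa\asymp1/n$ and $|\rho-r|=O(1/n)$. All moments of $\Delta$ and $\zeta$ are bounded. By (G.2), so are those of $\sqrt n/K$ for large $n$. Inequality (F.3) gives $\|M-\rho\|=O(1/n)$.

On the block $[m,n]$, each $W_i$ is affine in $\varepsilon$, with $[W_i]\le C/\sqrt N$. By (A.2), its conditional mean is $O(\Delta/\sqrt N)$. By (A.4), its covariance with $S$ is $O(\Delta N^{3/2})$, while $s\ge cN^2$. So (A.9) gives
$$\|E[W_i\mid\mathcal G]\|_*\le C(1+\Delta)/\sqrt N.$$
Replacing $X_{n-1}$ by $\mu_k$ in $\varphi'$ and $\psi$ changes them by at most $C|z_k|/K^2$. Therefore
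$$\|E[Y\mid\mathcal G]\|_*\le C(1+\Delta)\Big(\frac1{K\sqrt N}+\frac1{K^2}\Big).$$
The right side has $L^2$ norm $O(1/n)$.

**Part (4).** Use the block $[m,n]$, so that $y=X_n$. Since $EK^2\le Cn\rho^{2m}$,
$$K^2/y^2=O_p(n\kappa r^{2N})=o_p(1).$$
Write $\mu_t=\alpha_1r^{N-t}+\alpha_0r^t$. Here
$$\alpha_0=\frac{x_0-r^Ny}{1-r^{2N}}=O_p(\kappa^{-1/2})=o_p(|y|).$$
Both $\alpha_1/y$ and $\mu_k/(ry)$ tend to one in probability.

If $|\mu_k|>4K$ and $|z_k|\le|\mu_k|/2$, then $\delta'-\rho=u_n/X_{n-1}$. The second condition fails with conditional probability at most $2e^{-\mu_k^2/8}$. By (E.2) and (F.2),
$$\|\delta'\|_*\le C(1+K^{-1})(1+|x_0|+|y|)^2.$$
It follows that
$$\widetilde\rho-\rho=E[u_n\mid\mathcal G]/\mu_k+O_p(y^{-2}).\tag{G.4}$$
Since $1/|y|=o_p(\sqrt\kappa)$, by (C.1) it suffices to show that $E[u_n\mid\mathcal G]=U+o_p(\sqrt\kappa)$.

Put $L_1=\sum r^{N-t}z_t$ and $L_0=\sum r^tz_t$. Summing the covariances in (A.1), and using $N\kappa\to\infty$, gives
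$$\operatorname{Var}_*L_1=\operatorname{Var}_*L_0\sim\frac{r^2}{(1-r^2)^3},\qquad\operatorname{Cov}_*(z_k,L_1)\sim\frac r{1-r^2},$$
and $\operatorname{Cov}_*(z_k,L_0)=O(1/\kappa)$.

The linear part of $S$ is $S_1=(\rho+r)(\alpha_1L_1+\alpha_0L_0)$. Let $\vartheta=\operatorname{Cov}_*(z_k,S_1)/\operatorname{Var}_*S_1$. Then
$$\vartheta=O_p(\kappa^2/|y|),\qquad\vartheta S_1=r^{-1}(1-r^2)^2L_1+o_p(\sqrt\kappa).$$
The linear variable $W=z_k-\vartheta S_1$ is uncorrelated with $S$. By (A.4), $[W]=O_p(N^{-1/2})$. Hence (A.9) gives $E[W\mid\mathcal G]=o_p(\sqrt\kappa)$.

The statistic $S$ is $\mathcal G$-measurable, and its quadratic part has standard deviation $O(\sqrt{N/\kappa^3})$. Thus
$$\vartheta\{E[S_1\mid\mathcal G]-S_1\}=O_p(\sqrt{\kappa N}/|y|)=o_p(\sqrt\kappa).$$
Now $\mu_t-\rho\mu_{t-1}=\alpha_0(1-\rho^2)r^t$, so
$$E[u_n\mid\mathcal G]=\alpha_0(1-\rho^2)r^N-\rho E[z_k\mid\mathcal G]=-\frac{(1-r^2)^2}{r^2}L_1+o_p(\sqrt\kappa).$$
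On the other hand, summation by parts gives
$$U=-\frac{(1-r^2)^2}{r^2}(L_1+\alpha_0Nr^N)+O_p(\sqrt\kappa\,r^N).$$
Since $N\kappa r^N\to0$, the two expressions differ by $o_p(\sqrt\kappa)$.

**Part (5).** Fix $\rho>1$, and write $E_r$ for expectation at the stationary point $(r,1)$. On $\mathcal F_b$, the likelihood ratio of the explosive law to this law is
$$\rho^{-b}\exp\{(1-r^2)X_b^2/2\}.$$
Take $b\in\{n-1,n\}$ and $N=b-m$. Under the stationary law, $X_b$ given $\mathcal F_m$ is $\mathcal N(r^NX_m,v_N)$. Its density at $y$, multiplied by the likelihood ratio, is at most
$$\rho^{-b}(2\pi v_N)^{-1/2}\exp(r^N|yX_m|).$$
For $|y|\le nK$ the exponent is at most $o(1)\widehat v$, with a deterministic $o(1)$, because $|X_m|\le\sqrt{m\widehat v}$. So for every $\mathcal F_m$-measurable function $\Xi\ge0$ supported on $[-nK,nK]$,
$$E\,\Xi(X_b)\le(1+o(1))\frac{\rho^{-b}}{\omega\sqrt{2\pi}}E_r\Big[e^{o(1)\widehat v}\int\Xi(y)\,dy\Big].\tag{G.5}$$
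Under the stationary law, $e^{o(1)\widehat v}$, $K/(\omega\sqrt{2\log n})$ and its reciprocal all tend to one in every $L^p$.

With $\varphi,\varphi',\psi$ evaluated at $X_{n-1}$, write
$$\delta'-\rho=(r-\rho)\Phi'(X_{n-1})+\{\varphi\,(M-r)+\varphi'\,(X_{n-2}-rX_{n-1})\}+\psi u_n.$$
On the block $[m,n-1]$, (A.2) and (F.2) bound the conditional norm of the term in braces by
$$C\{(1+\Delta)^2/\sqrt N+(1+\Delta)/K\}\,1\{|X_{n-1}|\le2K\}.$$
By (G.5), its second moment is $O(\rho^{-n})$.

Next, $rX_n=X_{n-1}+ru_n$. The function $\Phi'$ is supported on $[-2K,2K]$ and has Lipschitz constant $C/K$. Considering separately $|X_{n-1}|\le4K$ and $|X_{n-1}|>4K$, we find
$$E[\psi^2u_n^2+\{\Phi'(X_{n-1})-\Phi'(rX_n)\}^2\mid\mathcal F_{n-1}]\le\frac{C(1+K^{-4})}{1+X_{n-1}^2}.$$
The density of $X_{n-1}$ is at most $C\rho^{-n}$. By (G.2), the expectation of the right side is $O(\rho^{-n})$.

Put $F_0(w)=w\chi(w)$, so that $\Phi'(y)=F_0'(y/K)$. Conditioning on $\mathcal G$ now gives
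$$\|\widetilde\rho-\rho+(\rho-r)F_0'(rX_n/K)\|^2=O(\rho^{-n}).\tag{G.6}$$
Finally, (G.5) gives $EF_0'(rX_n/K)^2=O(\rho^{-n}\sqrt{\log n})$. ∎

### H. Proof of Theorem 4.6

We add a statistic with mean zero that improves the function $F_0'(rw)$ in (G.6).

Choose an odd $F_1\in C_c^\infty(\mathbb R)$ with $F_1(w)=w$ on $[-1,1]$ and $\int(F_1')^2\le2(1+\epsilon)$. Such a function is obtained by flattening just after $w=1$ and returning to zero slowly. Let $\widehat r$ be the OLS estimate from the first $m$ observations. Put $a_n=\log\log n$ and
$$\mathcal A=\{1/a_n\le|\widehat r|\le1-1/a_n\}.$$
Set $\Psi=0$ off $\mathcal A$. On $\mathcal A$, set
$$\Psi(y)=K\widehat v\Big(\widehat r-\frac1{\widehat r}\Big)\Big\{\frac{F_0(\widehat ry/K)}{\widehat r}-F_1(y/K)\Big\}.$$
This function is $\mathcal F_m$-measurable and is supported on $K\le|y|\le CK/|\widehat r|$. Put $\varphi_1=\Psi/y$ and $\psi_1=\Psi'/y$. On the block $[m,n]$, with these functions evaluated at $X_n$, define
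$$Z=\varphi_1D_2^2h+(\varphi_1'+\psi_1)D_2X_{n-1}+\psi_1'-\Psi'D_1(1),$$
$$\bar Z=E[Z\mid\mathcal G],\qquad\widetilde\rho_\epsilon=\widetilde\rho+\bar Z.$$

*Unbiasedness.* Section E shows that $Z$ is square integrable. Given $\mathcal F_m$, identity (4.2) and integration by parts in $u_n$ yield, for all $\rho$ and $\sigma$,
$$\rho\eta_2E\Psi'=\eta_2^2E[\varphi_1h]+\eta_2E[\varphi_1'X_{n-1}],$$
$$\sigma^{-2}E\Psi'=E\psi_1'+\eta_2E[\psi_1X_{n-1}].$$
Since $\rho\eta_2+\sigma^{-2}=\eta_1$, Proposition 4.1(1) gives $EZ=0$.

*Expansion.* By (A.2), (F.1) and (F.2), the conditional expectations given $\mathcal G$ of $D_2^2h$, $D_2X_{n-1}$ and $D_1(1)$ are approximately $r^2$, $r^2X_n$ and $1+r^2$. The errors in $\|\cdot\|_*$ are $O((1+\Delta)^2/\sqrt N)$, $O(1+\Delta)$ and $O(N^{-1/2})$, respectively. Since $\varphi_1+y\varphi_1'=y\psi_1=\Psi'$, we obtain on $\mathcal A$
$$\|\bar Z+(1-r^2)\Psi'(X_n)\|_*\le\frac{C\widehat v}{|\widehat r|}\Big\{\frac{(1+\Delta)^2}{\sqrt N}+\frac{1+\Delta}K+\frac1{K^2}\Big\}.\tag{H.1}$$
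Also $|\Psi'|\le C\widehat v/|\widehat r|$. The statistic $\bar Z$ vanishes unless $\mathcal A$ occurs and $K\le|X_n|\le CK/|\widehat r|$.

*Parts (2)–(4) of Theorem 4.2.* In (S), $P(|X_n|\ge K)\to0$, so $\bar Z=0$ with probability tending to one. For fixed $\rho<1$, (H.1) and the argument for (G.3) give
$$E\bar Z^2=O\big(a_n^2/(n\sqrt{\log n})\big)=o(1/n).$$

In (L), Lemma A.1 and hypercontractivity show that $\widehat r-\rho=G_m/A_m$ is $O(1/m)$ in every $L^p$. So $P(\mathcal A)$ is smaller than any power of $1/n$, and (H.1) gives $E\bar Z^2=o(n^{-2})$.

In (E), $EG_m^2=\sigma^2EA_m$. Also $EA_m/A_m=O_p(1)$, because $Ee^{-tA_m}\le(1+2tEA_m)^{-1/2}$. Hence $\widehat r-\rho=O_p(m^{-1/2})$, and $P(\mathcal A)\to0$.

*Explosive risk.* Fix $\rho>1$. Under the stationary law in (G.5), $\widehat r\to r$ in probability and $P_r(|\widehat r|<r/2)=O(1/m)$. Thus $1_{\mathcal A}/|\widehat r|$ has bounded moments of every order. By (G.5), the error in (H.1) has second moment $o(R_n(\rho))$ under the explosive law.

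Under the stationary law we also have
$$\frac1K\int\Big[(1-r^2)\Psi'(y)+(\rho-r)\{F_0'(ry/K)-F_1'(y/K)\}\Big]^2dy\to0$$
in probability. The left side has bounded moments of every order, so the convergence holds in every $L^p$. A second application of (G.5), combined with (G.6), gives
$$\|\widetilde\rho_\epsilon-\rho+(\rho-r)F_1'(X_n/K)\|^2=o(R_n(\rho)).$$
Finally, (G.5) yields
$$(\rho-r)^2EF_1'(X_n/K)^2\le(1+o(1))(\rho-r)^2\Big(\frac{\log n}\pi\Big)^{1/2}\rho^{-n}\int(F_1')^2.$$
The right side is at most $(1+\epsilon+o(1))R_n(\rho)$. ∎
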